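# Worst-Case Linear Capacity of Uncoded PIR with a Different Design for Each File

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) of one of $F\ge2$ files from $N$ non-colluding servers, each holding an uncoded fraction $t/N$ of every file. Existing protocols for this setting lay out all files by one common design. We let every file have its own tactical configuration with replication $t\ge2$, and determine the exact rate that linear protocols can guarantee. With $\kappa=(t-1)(F-1)$, it is

$$R(t,F)=\max_{2\le n\le F}\ \frac nF\cdot\frac{\kappa+n-1}{\kappa+n(n-1)} .$$

A binary protocol attains this rate for every $N$ and every choice of configurations. Conversely, for each $\varepsilon>0$ and all sufficiently large $N$, there are configurations on which no linear protocol exceeds it by more than $\varepsilon$, whatever the field and file size. For $F\le t+1$ the rate is $t/(t+F-1)$, and the converse then holds for nonlinear protocols as well. When arbitrarily many files share $M\ge2$ designs, the worst-case linear capacity is $(1-1/t)R(t,M)$. The converse rests on a rank theorem for sparse block matrices, which we prove by spatial coupling.

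## I. Introduction

A PIR protocol [1] lets a user fetch a file while hiding its index from each individual server. Its rate is the number of desired symbols obtained per downloaded symbol. When the servers are too small to hold the whole library, the simplest storage method cuts each file into subfiles and copies each subfile to $t$ servers.

Shrivastava and Sarvepalli [2] showed that any tactical configuration can serve as the layout. Their protocol projects the system onto groups of $t$ servers that hold a common part of *every* file. Such groups exist because all files follow the same configuration. The storage constraint does not force this. Files written at different times or by different owners can be perfectly balanced across the servers and still have no such group. We ask what rate balanced storage alone guarantees.

*Previous work.* Sun and Jafar [3] found the capacity under full replication. Attia *et al.* [4] found it for storage constrained servers when the uncoded placement can be chosen freely. The number of subfiles needed was reduced in [2], [5], [6]. All these constructions place the files identically, an assumption made explicit in [6]. Wei *et al.* [7] allow random caching, but let the number of independently cached bits grow, so that all files acquire the same storage profile.

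Graph-based PIR [8]–[12] does put different files on different servers, but leaves the files unsplit. Exact capacities for finitely many files are scarce there. For the star graph, even the case of four files needed a new converse [11].

*Contributions.* We settle the question for linear protocols, the class considered in [2], for all $t,F\ge2$.

1. One protocol achieves $R(t,F)$ on every choice of $F$ configurations (Theorem 2). No larger rate can be guaranteed by linear protocols as $N\to\infty$ (Theorem 4). The worst-case download per symbol is $1+(F-1)/t$ for $F\le t+1$, and is asymptotic to $2\sqrt{F/(t-1)}$ as $F/t\to\infty$.
2. For arbitrarily many files on $M$ designs, the worst-case linear capacity is $(1-1/t)R(t,M)$ (Theorems 3 and 4).
3. Nonlinear protocols cannot improve the guarantee $R(t,F)$ when $F\le t+1$. They can improve it by at most a factor $\sqrt2+o(1)$ as $F/t\to\infty$ (Theorem 6).

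Our queries use sums of $n$ files together with uncoded side information, a pattern known from cache-aided and star-graph PIR [10], [11], [13]. Here every server both supplies and uses side information.

The main work is the converse. A protocol might cancel interference around cycles of the placement without ever decoding it, and a regular placement has many cycles. We construct placements on which such cancellation is negligible for every matrix over every field (Theorem 5).

Section II sets up the model. Section III gives the protocol, Section IV proves its optimality, and Section V concludes.

## II. System Model

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$.

### A. Setup for PIR

The files $W_1,\dots,W_F$ are independent. Each consists of $L$ uniform symbols of a finite field $\mathbb F$, and entropy is measured in symbols. To retrieve $W_\theta$, the user draws queries $Q=(Q_1,\dots,Q_N)$ independently of the files. Server $a$ returns an answer $A_a$, a function of $Q_a$ and its stored content. We require two properties.

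- *Correctness:* the queries and answers determine $W_\theta$.
- *Privacy:* the distribution of each $Q_a$ does not depend on $\theta$.

The download is $D=\sum_aH(A_a\mid Q_a)$ and the rate is $L/D$. A protocol is *linear* if $Q_a$ specifies a space $X_a$ of linear forms in the symbols stored on $a$, and $A_a$ gives their values. In that case $D=\sum_a\mathbb E\dim X_a$.

The best case over placements is known.

**Theorem 1** (Attia *et al.* [4]). *Let $t\in[N]$. If each server stores an uncoded fraction $t/N$ of the library and the placement may be chosen freely, the capacity is $(1+t^{-1}+\dots+t^{-(F-1)})^{-1}$.*

### B. Designs

**Definition 1** (Placement). A file is stored by a *$(v,k,N,t)$-tactical configuration* if it is cut into $v$ equal subfiles, each subfile lies on $t$ servers, and each server holds $k$ subfiles. Different subfiles may lie on the same set of servers. A *placement* assigns such a configuration to each file, with $N$ and $t$ common to all files. It is *simple* if $k=1$ for every file.

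In a simple placement, each file uses the $(N/t,1,N,t)$-configuration of [2] with its own numbering of the servers. The *incidence graph* of a placement joins each server to the subfiles it holds.

Throughout, $t,F\ge2$ and

$$\kappa=(t-1)(F-1),\qquad \lambda=\max_{2\le n\le F}\frac{n-1}{\kappa+n(n-1)},\qquad R=R(t,F)=\frac{1+\lambda\kappa}{F}. \tag{1}$$

This agrees with the formula in the abstract. Since $(t-1)(n-1)\le\kappa$, we have $0<\lambda\le1/t$.

## III. PIR Protocol from Arbitrary Designs

### A. Proposed PIR protocol

Work over $\mathbb F_2$. Let $n$ attain the maximum in (1), and put

$$y=\binom{F-2}{n-2},\qquad \ell=y+(t-1)\binom{F-1}{n-1}.$$

The storage scheme only indexes the given placement. It moves no data.

**Algorithm 1: Storage scheme**

1. Subdivide the subfiles so that all files have the same parameters $v$ and $k$. Each subfile has $t\ell$ bits.
2. Split each server into $k$ *virtual servers*, each holding one subfile of every file.

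**Algorithm 2: Retrieval scheme for $W_\theta$**

1. Give every virtual server the same template. It asks for $y$ single bits of each file. For every set of $n$ files, it also asks for $t-1$ sums having one bit from each of those files. Each stored subfile thus has $\ell$ slots in the template.
2. Permute the bits of every subfile independently and uniformly at random.
3. For a subfile of $W_\theta$, fill the slots of its $t$ virtual servers with its $t\ell$ bits, each used once.
4. For any other subfile, take disjoint sets $I_1,\dots,I_t$ of $y$ bits and a further set $J$ of $\ell-ty$ bits. At its $j$th virtual server, use $I_j$ for the single bits, $\bigcup_{j'\ne j}I_{j'}$ for the sums that involve $W_\theta$, and $J$ for the other sums.

Step 4 is consistent because exactly $(t-1)y$ sums of a template involve two given files.

### B. Correctness and privacy of the proposed protocol

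**Theorem 2** (Arbitrary designs to PIR protocols). *On every placement, Algorithms 1 and 2 are correct and private, and achieve rate $R(t,F)$.*

*Proof.* Consider a sum that involves $W_\theta$. By Step 4, each of its undesired bits is downloaded singly from another server. The user therefore recovers the bit in every slot belonging to $W_\theta$. By Step 3, these bits form the whole file.

A server sees a fixed list of templates. Its slots for any one subfile contain distinct positions, permuted uniformly and independently of the other subfiles. This distribution does not depend on $\theta$.

Each virtual server sends $Fy+(t-1)\binom Fn$ bits and contributes $\ell$ desired bits. Dividing both numbers by $y$ gives the rate

$$\frac{1+\kappa/(n-1)}{F+F\kappa/(n(n-1))}=R(t,F).\qquad\blacksquare$$

**Remark 1.** The best $n$ minimizes $n+\kappa/(n-1)$. For $F\le t+1$ we can take $n=F$, so that $R=t/(t+F-1)$ and $L=vt^2$. In particular, two files attain the capacity of Theorem 1 on *any* two configurations. As $F/t\to\infty$, we have $n\sim\sqrt\kappa$ and $R\sim\frac12\sqrt{(t-1)/F}$.

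Combining the protocol with that of Shah *et al.* [14] handles files that share designs.

**Theorem 3** (Many files on $M$ designs). *Suppose any number of files are stored by $M\ge2$ tactical configurations with replication $t$. Then a binary linear protocol achieves rate $(1-1/t)R(t,M)$.*

*Proof.* Group the files by configuration, and use the templates for $F=M$ with groups in place of files. Cut each subfile into $\ell$ packets of $t-1$ bits. For each group, subfile index and packet index, draw a uniform linear form in the corresponding packets of all files in the group. These forms replace the bits.

For an undesired group, fill the slots as in Step 4, which uses exactly $\ell$ indices. For the desired group, give all $\ell$ indices to each of the $t$ virtual servers. At the $j$th of them, for $j<t$, add the $j$th bit of the desired packet to each form. Permute the packet indices as in Step 2.

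Each server sees uniform forms in a uniform arrangement, so the protocol is private. As before, the user recovers the value in every slot of the desired group. Differences of the $t$ values with the same packet index give the $t-1$ desired bits. $\blacksquare$

### C. An Example

Let $N=4$, $t=2$ and $F=3$. Each of the files $a,b,c$ has two subfiles of four bits, and $a_{ij}$ denotes bit $j$ of $a_i$ after permutation. The placement and the queries for file $a$ are as follows.

| | Server 1 | Server 2 | Server 3 | Server 4 |
|---|---|---|---|---|
| Stores | $a_1,b_1,c_1$ | $a_1,b_2,c_2$ | $a_2,b_1,c_2$ | $a_2,b_2,c_1$ |
| Single bits | $a_{11},b_{11},c_{11}$ | $a_{13},b_{21},c_{21}$ | $a_{21},b_{12},c_{22}$ | $a_{23},b_{22},c_{12}$ |
| Sum | $a_{12}+b_{12}+c_{12}$ | $a_{14}+b_{22}+c_{22}$ | $a_{22}+b_{11}+c_{21}$ | $a_{24}+b_{21}+c_{11}$ |

No two servers share parts of two different files, so there is no replicated subsystem to project onto. The user still recovers 8 bits from 16, giving rate $R(2,3)=1/2$.

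## IV. Performance of Proposed Protocol

We now show that the guarantees of Section III cannot be improved by linear protocols.

**Theorem 4** (Optimality among linear protocols). *Fix $t,F\ge2$ and $\varepsilon>0$. For every sufficiently large $N$ there is a placement with the following properties, for all finite fields and file sizes.*

*(a) Every linear protocol has rate at most $R(t,F)+\varepsilon$.*

*(b) If each of its $F$ configurations stores $K$ files, every linear protocol has rate at most $(1-1/t)R(t,F)+1/K+\varepsilon$.*

*When $t$ divides $N$, the placement can be chosen simple.*

Section IV-A reduces decoding to a dimension count at individual servers. Section IV-B bounds that count, and Section IV-C combines the two.

### A. Placements on which cycles do not help

Take a simple placement. Attach a finite-dimensional space $X_a$ to each server, a space $B_e$ to each subfile, and a linear map $p_{ae}:X_a\to B_e$ to each incident pair $a\sim e$. For subspaces $Y_a\subseteq X_a$, define

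$$\mathcal H=\Big\{(x_a):\sum_{a\sim e}p_{ae}x_a=0\text{ for all }e\Big\},\qquad \operatorname{ex}(Y)=\sum_a\dim Y_a-\sum_e\dim\sum_{a\sim e}p_{ae}Y_a .$$

Counting equations gives

$$\dim\Big(\mathcal H\cap\bigoplus_aY_a\Big)\ge\operatorname{ex}(Y). \tag{2}$$

On suitable placements, this count explains almost all of $\mathcal H$.

**Theorem 5** (Rank theorem). *For all $t,F\ge2$ and $\varepsilon>0$ there is a simple placement such that, over every field and for all spaces and maps as above,*

$$\dim\mathcal H\le\max_Y\operatorname{ex}(Y)+\varepsilon d,\qquad\text{where } d=\sum_a\dim X_a .$$

The maximum is a form of Friedman's maximum excess [15]. He relates it to the homology of covers when the spaces and maps are pulled back from a fixed graph. Here they are chosen after the cover and have unbounded dimension. Our proof adapts the shift argument for threshold saturation of spatially coupled codes [16], [17]. Spatial coupling was also used as a proof technique in [18].

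We need two constructions.

*Group placements.* Let $G$ be a finite group with elements $s_1,\dots,s_F$ of order $t$. Take the elements of $G$ as servers and the cosets $\langle s_f\rangle g$ as the subfiles of file $f$. This placement is simple. A cycle of length $2j$ in its incidence graph gives a reduced word of $j$ syllables that is trivial in $G$. A free product of finitely many finite groups is residually finite [19], so the girth can be made arbitrarily large.

*Lifts.* Let a simple base placement have incidence edges $E$. Its *$q$-lift* replaces each node $u$ by the nodes $(u,\zeta)$, $\zeta\in\mathbb Z_q^E$. An edge $i=ae$ is replaced by the edges from $(a,\zeta)$ to $(e,\zeta+\mathbf 1_i)$. The lift is again simple. Given $\delta\in\mathbb Z^E$ and a uniform offset $h_0\in\mathbb Z_q$, define the *height*

$$h(u,\zeta)=\big(h_0+\langle\delta,\zeta\rangle\big)\bmod q\ \in\{0,\dots,q-1\}.$$

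Each height is uniformly distributed. For a lifted edge $uu'$ above $i$, put $\delta(u,u')=\delta_i$ if $u$ is a server and $\delta(u,u')=-\delta_i$ otherwise. Then $h(u')\equiv h(u)+\delta(u,u')\pmod q$.

*Proof of Theorem 5.* Fix an integer $w\ge\max(2,9F/\varepsilon)$. Take the $q$-lift, with $q=w^5$, of a placement of girth greater than $w^3$.

Give each lifted edge $ae$ the space $S_{ae}=p_{ae}X_a$. Give each node $u$ a space $C_u$, whose elements $c$ have a value $c(uu')\in S_{uu'}$ on each incident edge:

- For a server, $C_a=X_a$, with values $p_{ae}c$.
- For a subfile, $C_e$ consists of the tuples in $\bigoplus_{a\sim e}S_{ae}$ that sum to zero in $B_e$, with their coordinates as values.

Then $\mathcal H$ is the space of families $(c_u)$ whose two values agree on every edge. Put $\Delta=\sum_i\dim S_i$, summed over lifted edges. We have $\Delta\le Fd$ and $\sum_u\dim C_u\le2Fd$.

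For subspaces $T_i\subseteq S_i$, let $C_u[T]$ consist of the elements of $C_u$ whose values lie in the respective $T_i$. With $Y_a=C_a[T]$, we have

$$\sum_u\dim C_u[T]-\sum_i\dim T_i=\sum_a\dim Y_a-\sum_e\dim\sum_{a\sim e}T_{ae}\le\operatorname{ex}(Y). \tag{3}$$

Choose $\delta\in[w]^E$, $r\in\{0,\dots,w^3-1\}$ and $\Lambda\in[w^2]$ uniformly and independently.

*Step 1: Messages.* For integers $j\ge0$ and $x$, define subspaces $m^j_{u\to u'}(x)\subseteq S_{uu'}$. They are zero for $x\le0$. For $x\ge1$, put $m^0_{u\to u'}(x)=S_{uu'}$ and

$$m^{j+1}_{u\to u'}(x)=\big\{c(uu'):\ c\in C_u,\ \ c(uu'')\in m^j_{u''\to u}(x+\delta(u,u''))\text{ for all neighbours }u''\ne u'\big\}.$$

By induction, these spaces grow with $x$ and shrink with $j$. For $x\ge1$, also put

$$V_u(x)=\big\{c\in C_u:\ c(uu')\in m^r_{u'\to u}(x+\delta(u,u'))\text{ for all neighbours }u'\big\}.$$

*Step 2: Bounding $\dim\mathcal H$.* Order the nodes by height, breaking ties arbitrarily. Then

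$$\dim\mathcal H=\sum_u\dim\{c_u:\ c\in\mathcal H\text{ vanishes at all nodes before }u\}.$$

Suppose $w^4\le h(u)<q-w^4$, so that heights do not wrap around within distance $r+1$ of $u$. Let $c\in\mathcal H$ vanish at all nodes lower than $u$. Induction on $j\le r$ gives

$$c(u'u'')\in m^j_{u'\to u''}\big(h(u')-h(u)+1\big)$$

for every $u'$ within distance $r+1-j$ of $u$ and every neighbour $u''$ of $u'$. Taking $j=r$ shows that $c_u\in V_u(1)$. The assumption on $h(u)$ fails with probability $2/w$, so

$$\dim\mathcal H\le\mathbb E\sum_u\dim V_u(1)+4Fd/w. \tag{4}$$

*Step 3: Growth at a node.* In the definition of $V_u(x)$, raise $x$ to $x+1$ in the condition for one neighbour $u'$ only. The dimension increases by

$$\dim\frac{m^{r+1}_{u\to u'}(x)\cap m^r_{u'\to u}(x+1+\delta(u,u'))}{m^{r+1}_{u\to u'}(x)\cap m^r_{u'\to u}(x+\delta(u,u'))}. \tag{5}$$

The enlarged spaces for different $u'$ are independent modulo $V_u(x)$. To see this, suppose a sum of one element from each lies in $V_u(x)$. All summands except the one for $u'$ meet the original condition on $uu'$, so that summand meets it too. Hence $\dim V_u(x+1)-\dim V_u(x)$ is at least the sum of (5) over $u'$.

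Sum this inequality over $u$ and over $1\le x<\Lambda$, and replace $m^{r+1}$ by $m^r$ in (5). Each term changes by at most $\dim m^r_{u\to u'}(x)-\dim m^{r+1}_{u\to u'}(x)$. These differences telescope in $r$, so the expected total change is at most $2\Delta w^2/w^3=2\Delta/w$.

*Step 4: Pairing the two ends of an edge.* For a lifted edge $i=ae$, put

$$\phi_i(x,x')=\dim\big(m^r_{a\to e}(x)\cap m^r_{e\to a}(x')\big).$$

This function is nondecreasing in both arguments and vanishes if either is nonpositive. If $\delta(a,e)=s$, the two ends of $i$ contribute

$$U(s)=\sum_{x=1}^{\Lambda-1}\big[\phi_i(x,x+s+1)-\phi_i(x,x+s)\big],\qquad U'(s)=\sum_{x=1}^{\Lambda-1}\big[\phi_i(x-s+1,x)-\phi_i(x-s,x)\big].$$

All terms are nonnegative. For $1\le s<w$, the terms of $U(s)$ and $U'(s+1)$ interlace and telescope:

$$U(s)+U'(s+1)\ge\sum_{x=0}^{\Lambda-s-2}\big[\phi_i(x+1,x+s+1)-\phi_i(x,x+s)\big]\ge\phi_i(\Lambda-w,\Lambda-w).$$

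The function $\phi_i$ does not depend on $\delta(a,e)$. It uses only the increments on the later edges of non-backtracking walks that start with $i$ and have at most $w^3$ edges. By the girth assumption, none of these later edges lies above the same base edge as $i$.

We may therefore average over $s$ with $\phi_i$ fixed. The mean of $U(s)+U'(s)$ is at least $(1-1/w)\phi_i(\Lambda-w,\Lambda-w)$. Together with Step 3, this gives

$$\mathbb E\sum_u\dim V_u(1)\le\mathbb E\Big[\sum_u\dim V_u(\Lambda)-\sum_i\phi_i(\Lambda-w,\Lambda-w)\Big]+3\Delta/w. \tag{6}$$

*Step 5: Choosing the subspaces.* Let $T_{ae}=m^r_{a\to e}(\Lambda+w)\cap m^r_{e\to a}(\Lambda+w)$. If $c\in V_u(\Lambda)$, then $c(uu')$ lies in both $m^r_{u'\to u}(\Lambda+\delta(u,u'))$ and $m^{r+1}_{u\to u'}(\Lambda)$. Monotonicity gives $V_u(\Lambda)\subseteq C_u[T]$. By (3), the bracket in (6) is at most

$$\max_Y\operatorname{ex}(Y)+\sum_i\big[\phi_i(\Lambda+w,\Lambda+w)-\phi_i(\Lambda-w,\Lambda-w)\big].$$

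The last sum telescopes in $\Lambda$, and its mean is at most $2w\Delta/w^2$. With (4) and (6), the total error is at most $(4Fd+5\Delta)/w\le\varepsilon d$. $\blacksquare$

### B. What one server can contribute

Let $X$ be a finite-dimensional space with linear maps $p_1,\dots,p_F$ whose kernels intersect in zero. In the application, $X$ is a query and $p_f$ extracts the part of a linear form that involves $W_f$. Put $\beta=1-\lambda(t-1)>0$. For a subspace $Y\subseteq X$, define

$$\sigma(Y)=\sum_f\dim p_fY,\qquad G_\theta(Y)=\beta\dim p_\theta Y+\lambda\big(t\dim Y-\sigma(Y)\big).$$

**Lemma 1** (Single server bound). *For any subspaces $Y_1,\dots,Y_F\subseteq X$, we have $\sum_\theta G_\theta(Y_\theta)\le FR\dim X$.*

A general query does not split into sums on disjoint symbols. We use the degrees of a minimal polynomial basis [20] in place of the lengths of such sums.

*Proof.* Extend the field if necessary, and choose distinct scalars $\xi_1,\dots,\xi_F$. Let $P_i(Y)$ be the space of polynomials $g(z)$ of degree at most $i$, with coefficients in $Y$, such that $p_fg(\xi_f)=0$ for all $f$. Put $P_{-1}(Y)=0$ and

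$$\rho_i(Y)=\dim P_i(Y)-\dim P_{i-1}(Y).$$

This is the dimension of the space of coefficients of $z^i$ in $P_i(Y)$, so it is nondecreasing in $i$ and in $Y$. We have $\rho_0(Y)=0$, and $\rho_i(Y)=\dim Y$ for $i\ge F$. Interpolation gives $\dim P_{F-1}(Y)=F\dim Y-\sigma(Y)$. Thus $\sigma(Y)=\sum_{i\ge0}(\dim Y-\rho_i(Y))$, and

$$t\dim Y-\sigma(Y)=\sum_{i<t}\rho_i(Y)-\sum_{i\ge t}\big(\dim Y-\rho_i(Y)\big). \tag{7}$$

The numbers $d_m=\rho_m(X)-\rho_{m-1}(X)$, $m\in[F]$, are nonnegative and sum to $\dim X$. We claim that for every $i\ge1$,

$$\sum_\theta\dim p_\theta Y_\theta\le\sum_{m\le i}m\,d_m+\sum_\theta\big(\dim Y_\theta-\rho_i(Y_\theta)\big). \tag{8}$$

Define $P^\theta(Y)$ like $P_{i-1}(Y)$, but without the condition at $\xi_\theta$. The number $c_\theta(Y)=\dim P^\theta(Y)-\dim P_{i-1}(Y)$ is the rank of $g\mapsto p_\theta g(\xi_\theta)$ on $P^\theta(Y)$. Hence $c_\theta(Y)\le c_\theta(X)$. Evaluation at $\xi_\theta$ maps $P_i(Y)$ into $Y\cap\ker p_\theta$, with kernel $(z-\xi_\theta)P^\theta(Y)$. Therefore

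$$\dim p_\theta Y\le c_\theta(X)+\dim Y-\rho_i(Y).$$

It remains to bound $\sum_\theta c_\theta(X)$. Let $\Pi=\sum_\theta P^\theta(X)$. Applying the map $g\mapsto(p_fg(\xi_f))_f$ shows that

$$\dim\Pi=\dim P_{i-1}(X)+\sum_\theta c_\theta(X).$$

For each $m\le i$, choose $d_m$ polynomials of degree $m$ in $P_m(X)$, so that all chosen leading coefficients are independent. Cancelling leading terms shows that these $\rho_i(X)$ polynomials generate every element of $P_i(X)$ over $\mathbb F[z]$. Their span over $\mathbb F(z)$ therefore contains $\Pi$.

This span projects injectively onto some $\rho_i(X)$ coordinates of $X$. Since elements of $\Pi$ have degree below $i$, we get $\dim\Pi\le i\rho_i(X)$. So

$$\sum_\theta c_\theta(X)\le i\rho_i(X)-\sum_{j<i}\rho_j(X)=\sum_{m\le i}m\,d_m,$$

which proves (8).

For $i\ge t$, multiply (8) by $\min\{\lambda,(\beta-\lambda(i-t))^+\}$ and add. These weights sum to $\beta$ and are each at most $\lambda$. Using (7) and $\rho_i(Y_\theta)\le\rho_i(X)$, we obtain

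$$\sum_\theta G_\theta(Y_\theta)\le\sum_{m=1}^Fd_m\gamma(m),\qquad \gamma(m)=\lambda F(t-m)^++m\big(\beta-\lambda(m-t)^+\big)^+ .$$

By (1), $m(1-\lambda(m-1))\le1+\lambda\kappa=FR$ for every $m\in[F]$. This gives $\gamma(m)\le FR$ for $m\ge t$. Between $1$ and $m_0=\min(t,F)$ the function $\gamma$ is affine, with $\gamma(1)=FR$ and $\gamma(m_0)=m_0(1-\lambda(m_0-1))\le FR$. So $\gamma\le FR$ on all of $[F]$. $\blacksquare$

### C. Proof of Theorem 4

We first work on the placement of Theorem 5.

*Part (a).* Fix $\theta$ and a realization of the queries. Let $X_a$ be the space requested from server $a$, and put $d=\sum_a\dim X_a$. For an undesired subfile $e$, let $p_{ae}$ extract the part of a form that involves $e$. For a desired subfile, put $p_{ae}=0$. By correctness, $(x_a)\mapsto\sum_ap_\theta x_a$ maps $\mathcal H$ onto the $L$-dimensional space of forms in $W_\theta$.

Let $Y$ maximize the excess. By (2) and Theorem 5, the space $\mathcal H\cap\bigoplus_aY_a$ has codimension at most $\varepsilon d$ in $\mathcal H$. Hence

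$$L\le\sum_a\dim p_\theta Y_a+\varepsilon d. \tag{9}$$

The dimension of a sum of $t$ subspaces is at least their average dimension. So Theorem 5 also gives

$$L\le\dim\mathcal H\le\sum_a\Big(\dim Y_a-\frac1t\sum_{f\ne\theta}\dim p_fY_a\Big)+\varepsilon d. \tag{10}$$

Adding (9) and (10) with weights $1-\lambda t$ and $\lambda t$ gives

$$L\le\sum_a\max_{Y'\subseteq X_a}G_\theta(Y')+\varepsilon d .$$

Each summand now depends on the query of one server only. By privacy, its expectation can be computed under one distribution of $X_a$, common to all $\theta$. Averaging over $\theta$ and applying Lemma 1 gives $L\le(R+\varepsilon)D$.

*Part (b).* Now let $p_f$ extract the part of a form that involves the $K$ files on configuration $f$. Suppose the desired file $\theta$ is in group $g$, and let $p'_\theta$ be $p_g$ with the part in $W_\theta$ deleted. Put

$$\eta_{a,\theta}=\dim p_gX_a-\dim p'_\theta X_a .$$

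This is the dimension of the subspace of $p_gX_a$ that involves only $W_\theta$. These subspaces are independent as $\theta$ ranges over the group, so the average of $\eta_{a,\theta}$ is at most $(\dim X_a)/K$. Also, $\dim p'_\theta Y'\ge\dim p_gY'-\eta_{a,\theta}$ for every $Y'\subseteq X_a$.

Apply Theorem 5 to the maps $p'_\theta$ and $p_f$, $f\ne g$. Let $Y$ maximize the excess, and put $\eta=\varepsilon d+\sum_a\eta_{a,\theta}$. As in (10),

$$L\le\sum_a\big(\dim Y_a-\sigma(Y_a)/t\big)+\eta. \tag{11}$$

Let $e$ be a subfile index of group $g$, and let $(x_a)\in\mathcal H\cap\bigoplus_aY_a$. The tuple $(p_gx_a)_{a\sim e}$ satisfies the linear condition $\sum_{a\sim e}p'_\theta x_a=0$. On $\bigoplus_{a\sim e}p_gY_a$, this condition has rank at least $\frac1t\sum_{a\sim e}\dim p'_\theta Y_a$. So (9) improves to

$$L\le(1-1/t)\sum_a\dim p_gY_a+\eta. \tag{12}$$

Adding (11) and (12) with weights $1-\beta$ and $\beta$ gives $L\le(1-1/t)\sum_aG_g(Y_a)+\eta$. Averaging as in part (a) gives $L\le\big((1-1/t)R+1/K+\varepsilon\big)D$.

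*All large $N$.* Suppose the placement above has $N_1$ servers. Write $N=jN_1+N'$ with $t\le N'<N_1+t$. Use $j$ disjoint copies of the placement, with each subfile cut into $t$ parts. On the other $N'$ servers, store one part of every file on each run of $t$ cyclically consecutive servers. Every file then has an $(N,t,N,t)$-configuration. If $t\mid N$, we can instead leave the subfiles uncut and partition the other servers into $t$-sets.

Fixing the data outside one copy yields a protocol for that copy with file size $LN_1/N$. Summing the resulting download bounds over the copies weakens the rate bound by the factor $N/(jN_1)$, which tends to $1$. Starting from $\varepsilon/2$ completes the proof. $\blacksquare$

**Remark 2.** Lemma 1 also shows that the linear capacity of the star graph with $F$ leaves is $R(2,F)$. There the centre stores all files and leaf $f$ stores only $W_f$. Sending the sums of a template to the centre and its single bits to the leaves attains this rate.

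For the converse, suppose leaf $f$ returns $b_f$ independent symbols. The centre's query must contain a subspace $Y$ on which $p_\theta$ is injective, with $\dim Y\ge L-b_\theta$ and $\dim p_fY\le b_f$ for $f\ne\theta$. So $L\le G_\theta(Y)+b_\theta+\lambda\sum_{f\ne\theta}b_f$, and averaging gives $L\le R(2,F)D$. The value $R(2,4)=5/12$ agrees with the capacity found in [11].

### D. Nonlinear protocols

**Theorem 6** (Bounds for all protocols). *Fix $t,F\ge2$ and $\varepsilon>0$.*

*(a) If $F\le t+1$, then for all large $N$ there is a placement on which every protocol has rate at most $t/(t+F-1)+\varepsilon$.*

*(b) If $m\ge2$ is an integer with $F\ge m+(t-1)\binom m2$, then for all large $N$ there is a placement on which every protocol has rate at most $1/m+\varepsilon$.*

*Proof.* Let $(o,x)$ be a random pair of integers with rational probabilities, such that $0\le o\le x\le F-1$ and $\mathbb Ex=t\,\mathbb Eo$. We specify it at the end.

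For each $\theta$, take a finite set $\Omega_\theta$ whose points carry labels $(O,U)$ with $O\subseteq U\subseteq[F]\setminus\{\theta\}$. Choose the multiplicities so that, for a uniform point, $(|O|,|U|)$ has the law of $(o,x)$ and the label is uniform given these sizes. Make all multiplicities divisible by $t$.

For each $f$, there are $t$ times as many points with $f\in U$ as with $f\in O$. Split the former into $t$-sets, each containing exactly one of the latter. Split the remaining points into $t$-sets arbitrarily, and let $s_f$ cycle every one of these $t$-sets. Let $G$ be the permutation group generated by the $s_f$ on the disjoint union of the $\Omega_\theta$. Our placement is the $q$-lift of the group placement of $G$.

Given $\theta$, choose $\omega\in\Omega_\theta$ uniformly. Give each server $a$ above $g\in G$ the label $(O_a,U_a)$ of $g\omega$. Call a subfile of file $f$ *active* if its servers have $f\in U_a$. An active subfile has exactly one server with $f\in O_a$, its *head*.

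Put $\delta=1$ on the edges joining active subfiles to their heads, and $\delta=0$ elsewhere. Order the servers by height. Unless its height is $q-1$, a server precedes all other holders of the subfiles it heads.

Consider any protocol. For $\mathcal F\subseteq[F]$, put

$$\psi_a(\mathcal F)=H\big(A_a\mid Q_a,(W_f)_{f\notin\mathcal F}\big).$$

By privacy, this does not depend on $\theta$. Let $Z$ consist of the undesired subfiles that are not active. Correctness and the chain rule in height order give

$$\sum_a\psi_a(U_a\cup\{\theta\})\ge H(A_1,\dots,A_N\mid Q,Z)=L+H(A_1,\dots,A_N\mid Q,Z,W_\theta)\ge L+\sum_{a:\,h(a)\ne q-1}\psi_a(O_a).$$

In the last step we condition $A_a$ on every subfile that $a$ does not head. These subfiles determine the earlier answers, as in the ordering arguments of [4], [10].

Let $\Psi(j)$ be the mean of $\sum_a\psi_a(\mathcal F)$ over all $j$-sets $\mathcal F$. Then $\Psi(0)=0$ and $\Psi(j)\le D$, and correctness gives $\Psi(1)\ge L$. Averaging over $\theta$, $\omega$ and $h_0$ yields

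$$L\le\mathbb E\big[\Psi(x+1)-\Psi(o)\big]+D/q. \tag{13}$$

For (a), take $x=F-1$, and let $o$ be $1$ with probability $(F-1)/t$ and $0$ otherwise. Then (13) gives $L\big(1+(F-1)/t\big)\le D(1+1/q)$.

For (b), take $(o,x)$ uniform on the $m$ pairs

$$(0,0),\ (1,1),\ \dots,\ (m-2,m-2),\ \Big(m-1,\ m-1+(t-1)\tbinom m2\Big).$$

The expectation in (13) telescopes, giving $L\le D/m+D/q$.

Finally, take $q$ large and pass to all large $N$ as in Section IV-C. Conditioning on the data outside a copy does not increase the entropy of its answers. $\blacksquare$

As $F/t\to\infty$, the largest admissible $m$ is asymptotic to $\sqrt{2F/(t-1)}$. The bound in (b) is then $(\sqrt2+o(1))R(t,F)$.

Table I compares a common design with the worst choice of separate designs.

**Table I. Optimal download per desired symbol for linear protocols**

| $t$ | $F$ | Common design [2], [4] | Worst-case designs, $N\to\infty$ | Sum length $n$ |
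|---|---|---|---|---|
| 2 | 3 | 1.750 | 2.000 | 3 |
| 2 | 4 | 1.875 | 2.400 | 3 |
| 3 | 4 | 1.481 | 2.000 | 4 |
| 9 | 8 | 1.125 | 1.778 | 8 |
| 3 | 100 | 1.500 | 12.830 | 15 |

## V. Conclusion

We determined the rate that linear PIR protocols can guarantee when every file is stored by its own tactical configuration. It is $R(t,F)$ for $F$ files, and $(1-1/t)R(t,M)$ for arbitrarily many files on $M$ designs. The protocols need no relation between the designs.

The converses concern the worst placement, and our construction needs a very large number of servers. We do not know whether independently chosen random configurations are equally hard. For $F>t+1$, it also remains open whether nonlinear protocols can guarantee more than $R(t,F)$.
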